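# A Round-Trip Threshold for Optimizing Mixed Ride-Hailing Fleets in Grid Cities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ride-hailing platform that runs autonomous vehicles (AVs) alongside strategic human drivers must decide how to route the AVs and how much demand to reveal to the drivers. Gao, Wu, Dimakis and Courcoubetis model this decision as a non-convex bi-level problem $\mathcal{OPT}$ and test heuristics for it on Manhattan grids. We ask whether the geometry of such a city makes $\mathcal{OPT}$ tractable. The answer turns on whether the driver's share of a fare exceeds the cost of driving the trip twice.

Suppose that it does, by a fixed factor, and that travel times form a symmetric metric of bounded doubling dimension. If the mean trip from every region with demand is at least a fixed fraction of the city's diameter, we find a $(1-\varepsilon)$-optimal policy by solving a number of linear programs that is independent of the number $L$ of regions. For arbitrary demand we give a randomized approximation scheme, which is quasi-polynomial when the ratio of the largest to the smallest travel time is polynomial in $L$. If instead the driver's share lies strictly between the one-way and round-trip costs, then $\mathcal{OPT}$ is NP-hard to approximate within $L^{1-\varepsilon}$, even on the grid with long trips and no AVs.

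## 1. Introduction

A platform can tell an AV where to go. It cannot do the same with a conventional vehicle (CV), whose driver may prefer a long queue in a good region to an empty trip toward unserved customers. Gao et al. (2024) study the indirect control that remains. The platform routes its AVs and reveals part of the remaining demand to the drivers, who settle into a queueing equilibrium. Revealing less can earn more, and the resulting profit maximization problem $\mathcal{OPT}$ is not convex.

Gao et al. solve $\mathcal{OPT}$ for two regions. For larger networks they propose gradient, bundle and genetic heuristics and run them on grids of up to sixteen regions. The optimum is unknown there, so their benchmark is the AV-first policy, which routes the AVs as if there were no drivers and reveals all remaining demand. None of these methods uses the fact that the regions lie in a plane.

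Does the geometry of a city make it possible to come arbitrarily close to the optimum? There is reason for doubt. Geometric algorithms perturb distances slightly, and a slight perturbation can make many drivers change their routes. We show that the outcome is decided by an economic quantity. Let $p$ be the fare and $c$ the driving cost per unit time, and let $R$ be the commission rate. The *round-trip condition* is

$$(1-R)\,p>2c .$$

It says that a driver who delivers a customer and drives back empty still makes money.

**Results and Contributions.** We take fleet sizes as given and assume that travel times form a symmetric metric. For fixed $p$, $c$ and $R$, we obtain the following.

- Under the round-trip condition, approximate equilibria can be implemented. If the platform reveals demand whose full service is an equilibrium up to a relative gap $\gamma$, the drivers' exact equilibrium collects all but an $O(\sqrt\gamma)$ fraction of its fares. The constant does not depend on the network (Theorem 1).
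- Under the same condition, with bounded doubling dimension and mean trips comparable to the diameter, $\mathcal{OPT}$ has a polynomial-time approximation scheme. The number of linear programs it solves does not grow with $L$ (Theorem 2).
- The assumption on trip lengths can be dropped at the price of a randomized scheme. Its running time is quasi-polynomial when the ratio of the largest to the smallest travel time is polynomial, as on a full grid (Theorem 3).
- If $c<(1-R)p<2c$, then $\mathcal{OPT}$ is NP-hard to approximate within $L^{1-\varepsilon}$, even on the Manhattan grid with long trips. Under the round-trip condition, this class of cities admits no fully polynomial scheme unless P = NP (Theorem 4).

The experiments of Gao et al. use $p=1$, $c=0.1$ and $R\in\{0.5,0.7\}$, so they lie on the tractable side. Our results concern complexity: the running times grow rapidly with $1/\varepsilon$, and we report no experiments.

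**Related Literature.** Two streams of work are relevant. The first models repositioning in ride-hailing. Braverman et al. (2019) treat centrally controlled fleets. Afèche et al. (2023) show, for two locations, that rejecting demand can induce strategic drivers to reposition. Courcoubetis and Dimakis (2020) characterize the drivers' equilibrium on any network by a convex program and prove that the price of anarchy for driver earnings is 2. This gives a factor-2 approximation of $\mathcal{OPT}$ when there are no AVs and $c=0$. The closest work is Gao et al. (2024), whose model we adopt. We know of no earlier approximation scheme for it.

The second stream studies algorithms for a leader facing selfish followers. Roughgarden (2006) proves that choosing which roads to remove in selfish routing is hard to approximate. Caragiannis et al. (2026) study a different robotaxi game, between two firms, which is hard in general and solvable on a line. Penalizing the follower's duality gap goes back to Anandalingam and White (1990). Square-root losses in passing from approximate to exact incentives are familiar in contract theory (Dütting et al. 2021), where the principal changes the payments. Here payments are fixed, and the queues make the adjustment.

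We also borrow several tools: nets of Lipschitz functions (Kolmogorov and Tikhomirov 1959), dynamic programming over random partitions with portals (Arora 1998, Talwar 2004), and paths with forbidden pairs (Gabow et al. 1976). Our gluing of functions across cells is in the spirit of Lee and Naor (2005), although we must keep the Lipschitz constant close to one.

**Plan for the Paper.** Section 2 states the model and Section 3 studies the CV equilibrium. Section 4 reduces $\mathcal{OPT}$ to a search over linear programs, and Section 5 carries out that search. Section 6 gives the lower bounds and Section 7 concludes. Proofs are in the appendices.

## 2. System Model

The regions form a set $X=\{1,\dots,L\}$. Customers arrive in region $i$ at rate $b_i$ and travel to $j$ with probability $q_{ij}$. There is a mass $M\ge0$ of AVs and a mass $N>0$ of CVs. The platform keeps all AV fares, pays the AV driving costs, and takes a share $R\in(0,1)$ of CV fares. All data are rational.

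We add one assumption to the model of Gao et al.: the travel times $t_{ij}$ form a symmetric metric. We choose units so that $p=1$ and distinct regions are at least one apart, and write $\Delta$ for the diameter. The mean trip from $i$ lasts $\ell_i=\sum_jq_{ij}t_{ij}$. Demand with $\ell_i=0$ has no effect and is discarded, and we assume $b\neq0$. Where $b_i=0$ we set $q_{ii}=1$. Put

$$\kappa=\frac{c}{1-R},\qquad \sigma=1-2\kappa .$$

The round-trip condition is $\kappa<1/2$, or equivalently $\sigma>0$.

Suppose a fleet picks up customers at rates $y\ge0$. Its fare income, which equals its occupied mass, is $\rho(y)=\ell\cdot y$. The flow-balance constraints of Gao et al. say that its repositioning rates form a transport plan from drop-offs to pickups. Both the platform and the drivers' program prefer a cheapest plan, so we can eliminate these rates.

For a vector $\mu$ whose entries sum to zero, let $\|\mu\|$ be the least cost of transporting its negative part to its positive part. This is a norm. With $e_i$ the unit vector and $q_i=(q_{ij})_j$, the fleet's moving mass is

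$$T(y)=\rho(y)+\|\partial y\|,\qquad \partial y=\sum_i y_i(e_i-q_i).$$

Call a 1-Lipschitz function $\phi:X\to\mathbb R$ a *potential*. Kantorovich–Rubinstein duality gives

$$T(y)=\max_\phi\ a(\phi)\cdot y,\qquad a_i(\phi)=\ell_i+\sum_jq_{ij}\big(\phi(i)-\phi(j)\big)\in[0,2\ell_i]. \tag{1}$$

Hence $T$ is convex and positively homogeneous, $\rho\le T\le2\rho$, and

$$0\le T(y)-T(z)\le 2\big(\rho(y)-\rho(z)\big)\qquad\text{for }0\le z\le y. \tag{2}$$

The drivers' net earnings are $(1-R)F(y)$, where $F=\rho-\kappa T$. By Proposition 1 of Gao et al., the equilibrium pickup rates under revealed demand $b^C$ are the solutions of

$$\mathcal{CV}(b^C):\qquad \max_{0\le y\le b^C}\ N\log F(y)-T(y).$$

By their Proposition 2, all solutions yield the same commission $\pi(b^C)=R\rho(y)$. If $F\le0$ on the whole box, we take $y=0$. Writing $P=\rho-cT$ for the AV profit, the platform solves

$$\mathcal{OPT}:\qquad\max_{y^A,\,b^C\ge0}\ P(y^A)+\pi(b^C)\quad\text{s.t.}\quad y^A+b^C\le b,\quad T(y^A)\le M.$$

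We denote the optimal value by $\mathrm{OPT}$.

## 3. CV Equilibrium

### 3.1 Thresholds and Potentials

Define the *threshold* of $y$ as $\theta(y)=\kappa+F(y)/N$. It is the value of a unit of driving time measured in fares, namely the driving cost plus the prevailing wage. The next result restates the tangency condition of Courcoubetis and Dimakis (2020, Corollary 2).

**Proposition 1.** *Every equilibrium $y$ for $b^C$ maximizes $z\mapsto\rho(z)-\theta(y)T(z)$ over $0\le z\le b^C$. It satisfies $T(y)\le N$, and $\theta(y)\le1$ if $\rho(y)>0$. Conversely, every $y$ with this maximizing property and $F(y)>0$ is an equilibrium.*

A potential can certify that drivers do not want to drop any of the trips they serve. We measure the quality of such a certificate as follows.

**Definition 1 (Gap).** A vector $a\ge0$ is *valid* if $a\cdot z\le T(z)$ for all $z\ge0$. For a valid $a$ and $\theta\in[1/2,1]$, put $a^\theta_i=\min\{a_i,\ell_i/\theta\}$. The *gap* of $y$ is

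$$G(y;a,\theta)=T(y)-a^\theta\cdot y\ \ge 0 .$$

By (1), $a(\phi)$ is valid for every potential $\phi$.

**Proposition 2.** *Let $\kappa<1/2$, let $y$ be an equilibrium, and let $\theta=\max\{\theta(y),1/2\}$. Then $F(y)\le(\theta-\kappa)N$, and $G(y;a(\phi),\theta)=0$ for some potential $\phi:X\to[0,\Delta]$.*

Appendix A proves both propositions.

### 3.2 Implementing an Approximate Equilibrium

Our algorithms rest on a quantitative converse of Proposition 2.

**Theorem 1 (Stability).** *Let $\kappa<1/2$, let $\theta\in[1/2,1]$, and let $a$ be valid. Suppose that $y\ge0$ satisfies $F(y)\le(\theta-\kappa)N$. If the platform reveals $b^C=y$, then every equilibrium $y'$ satisfies*

$$\rho(y)-\rho(y')\le\frac1\sigma\sqrt{G(y;a,\theta)\,\rho(y)} .$$

The proof, in Appendix B, uses a negative feedback. Under the round-trip condition every trip adds to the drivers' total earnings, however badly it fits with the other trips. If drivers drop many trips, their wage must therefore fall. At a lower wage, trips that were nearly worth serving become strictly worth serving, so few of them can have been dropped.

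**Example 1.** Place regions 1, 2 and 3 at the points $0,1,2$ of a line, with unit demand on the routes $1\to2$, $2\to1$ and $3\to1$. Let $c=0$, $M=0$ and $N=4$. Then $\rho(y)-T(y)/2=\min\{y_1,y_2+y_3\}$. By Proposition 1, revealing everything leads to $y=(1,1,0)$, with threshold $1/2$ and fare income 2.

Now take $y=(1,0,1)$, for which $\rho=3$ and $T=4$. The potential $(0,-\tfrac13,\tfrac23)$ has gap zero at $\theta=3/4$, so drivers serve all of $y$ when only $y$ is revealed. AV-first can thus lose a third of the profit on the tractable side of the threshold.

## 4. Mixed-fleet Problem Reformulation

Throughout Sections 4 and 5, let $\kappa<1/2$ and $\varepsilon\in(0,1/2]$. For a valid $a$ and $\theta\in[1/2,1]$, consider

$$\begin{aligned}
\mathcal{LP}(a,\theta):\quad\max_{y^A,\,y^C\ge0}\quad& P(y^A)+R\Big[\big(1-\tfrac\varepsilon2\big)\rho(y^C)-\frac{G(y^C;a,\theta)}{2\varepsilon\sigma^2}\Big]\\
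\text{s.t.}\quad& y^A+y^C\le b,\qquad T(y^A)\le M,\qquad(\ell-\kappa a^\theta)\cdot y^C\le(\theta-\kappa)N .
\end{aligned}$$

The function $T$ appears only as a cost or under an upper bound. Restoring the repositioning rates therefore gives a linear program with $O(L^2)$ variables.

We next specify how good $a$ must be. Fix an optimal solution of $\mathcal{OPT}$. Let $y^{A\star}$ and $y^{C\star}$ be the demand served by the two fleets, and let $\theta^\star,\phi^\star$ be given by Proposition 2 for $y^{C\star}$. Put

$$U_A=\min\{M,\rho(b)\},\qquad U_C=\min\{N,\rho(b)\},$$

so that $\rho(y^{V\star})\le U_V$ for $V\in\{A,C\}$. Let $\delta$ be the largest number at most $\varepsilon^2\sigma^3/64$ whose reciprocal is an even integer. Let $\Theta=\{\frac12,\frac12+\delta,\dots,1\}$, and let $\hat\theta$ be its least element with $\hat\theta\ge\theta^\star$. Since $1/\theta^\star-1/\hat\theta\le4\delta$,

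$$a(\phi^\star)^{\hat\theta}\cdot y^{C\star}\ge T(y^{C\star})-4\delta U_C. \tag{3}$$

**Definition 2 (Accuracy).** A valid $a$ is *accurate* if there are $y^A,y^C\ge0$ with $y^A+y^C\le b$ such that, for $V\in\{A,C\}$,

$$|\rho(y^V)-\rho(y^{V\star})|\le\delta U_V,\qquad T(y^V)\le T(y^{V\star})+\delta U_V,\qquad a^{\hat\theta}\cdot y^C\ge T(y^{C\star})-5\delta U_C .$$

**Proposition 3.** *Let $\kappa<1/2$ and let $a$ be valid.*

1. *If $(y^A,y^C)$ is feasible for $\mathcal{LP}(a,\theta)$, then serving $y^A$ with AVs and revealing $b^C=y^C$ earns at least its objective value.*
2. *If $a$ is accurate, the value of $\mathcal{LP}(a,\hat\theta)$ is at least $(1-\varepsilon)\mathrm{OPT}$.*

By (3), $a(\phi^\star)$ is accurate. The non-convex part of $\mathcal{OPT}$ is thus reduced to choosing a potential and a threshold, and both need only be approximately right. Theorem 1 also limits the effect of lost demand.

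**Corollary 1.** *Let $\kappa<1/2$. If demand falls from $b$ to $\tilde b\le b$, with $q$ unchanged and $\xi=\rho(b-\tilde b)$, then $\mathrm{OPT}$ falls by at most $\xi+R\sqrt{2\xi N}/\sigma$.*

Both results are proved in Appendix C.

## 5. Algorithms for Approximating $\mathcal{OPT}$

A metric has *doubling dimension* at most $d\ge1$ if every ball can be covered by $2^d$ balls of half the radius. Finite subsets of the Manhattan or Euclidean plane have bounded doubling dimension. An *$r$-net* of a set is a maximal subset whose points are more than $r$ apart. We use the standard fact that a set of diameter at most $D$, where $D\ge r$, contains at most $(2D/r)^{O(d)}$ points that are pairwise more than $r$ apart.

### 5.1 Cities with Long Trips

Let $\Gamma=\Delta/\min\{\ell_i:b_i>0\}$. For example, uniformly distributed destinations on a square grid of any size give $\Gamma<4$.

For $S\subseteq X$ and $r>0$, fix an $(r/3)$-net $Z$ of $S$. Let $\Psi(S,r)$ be the family of potentials

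$$\psi(i)=\min_{z\in Z}\,(v_z+t_{iz}),$$

where each $v_z$ is a multiple of $r/3$ in $[0,\Delta+r/3]$.

**Algorithm 1**

- **Step 1.** Construct $\Psi=\Psi(X,\delta\Delta/(2\Gamma))$.
- **Step 2.** Solve $\mathcal{LP}(a(\psi),\theta)$ for every $\psi\in\Psi$ and $\theta\in\Theta$.
- **Step 3.** Take the solution of highest value, serve $y^A$ with AVs, and reveal $y^C$.

**Theorem 2.** *Let $\kappa<1/2$ and let the metric have doubling dimension at most $d$. Algorithm 1 earns at least $(1-\varepsilon)\mathrm{OPT}$. It solves at most $\exp\big((\Gamma/(\varepsilon\sigma))^{O(d)}\big)$ linear programs of polynomial size.*

The proof is in Appendix D.

### 5.2 Arbitrary Demand

When many trips are short, the potential matters at every scale and cannot be enumerated in this way. We then use a random hierarchy of cells and a dynamic program.

The usual geometric method forces traffic between cells through a few portals. This bounds driving time from above, which is enough for the AVs. It is not enough for the CVs, because the detours may conceal a shortcut that real drivers would take. We must also bound driving time from below in the true metric. To do so, we assemble a potential from one coarse function per cell, and let each cell correct its parent by an amount that vanishes toward the cell's boundary. Every choice of coarse functions then gives a valid vector, and with probability at least $1/2$ some choice gives an accurate one.

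**Algorithm 2**

- **Step 1.** Draw the random hierarchy of Appendix E.1.
- **Step 2.** For each $\theta\in\Theta$, run the dynamic program of Appendix E.4 to obtain a list of valid vectors $a$.
- **Step 3.** Solve $\mathcal{LP}(a,\theta)$ for every listed pair, and implement the solution of highest value.

**Theorem 3.** *Let $\kappa<1/2$ and let the metric have doubling dimension at most $d$. For arbitrary demand and fleet sizes, Algorithm 2 returns a feasible policy, which earns at least $(1-\varepsilon)\mathrm{OPT}$ with probability at least $1/2$. Its running time is a polynomial in the input size times*

$$\exp\Big(\big(\log_2(2\Delta)/(\varepsilon\sigma)\big)^{C_d}\Big),$$

*where $C_d$ depends only on $d$.*

Appendix E contains the proof. Keeping the highest value over $n$ independent runs reduces the failure probability to $2^{-n}$.

## 6. Hardness of $\mathcal{OPT}$

When $\kappa>1/2$, a trip can lose money unless other trips shorten its return. Dropping one trip may then make the next unprofitable, and the feedback behind Theorem 1 disappears.

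Call an instance a *simple grid city* if it has the following properties:

- The regions are points of an integer grid of side $O(L)$, with Manhattan travel times.
- Each region has either no demand or unit demand to a single destination.
- $\Gamma\le2$ and $M=0$.

**Theorem 4.** *Fix rational $c$ and $R$ with $\kappa<1$, and restrict $\mathcal{OPT}$ to simple grid cities.*

1. *If $\kappa>1/2$, then for every $\varepsilon\in(0,1)$ it is NP-hard to approximate $\mathcal{OPT}$ within a factor $L^{1-\varepsilon}$.*
2. *If $\kappa\le1/2$, then $\mathcal{OPT}$ is NP-hard and has no fully polynomial approximation scheme unless P = NP.*
3. *If $\kappa>1/2$, then for every $\zeta>0$ there is an instance with $\mathrm{OPT}\ge RN/2$ in which removing demand worth at most $\zeta N$ in fares reduces $\mathrm{OPT}$ to zero.*

The proof is in Appendix F. By Theorem 2 and part 1, one class of cities has a polynomial-time approximation scheme for every fixed $\kappa<1/2$ and is inapproximable for every fixed $\kappa\in(1/2,1)$. Corollary 1 and part 3 show that sensitivity to lost demand changes at the same point, with no complexity assumption.

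## 7. Conclusions

The geometry of a grid city can be used to optimize a mixed fleet when a driver's share of the fare more than pays for the round trip. In that regime wages absorb small planning errors, and the bi-level problem reduces to a search for an approximate potential. When the share lies strictly between the one-way and round-trip costs, the whole operation can depend on a single route, and even rough optimization is NP-hard.

Three questions remain open. We have not determined whether an approximation scheme exists at $\kappa=1/2$. We do not know whether Theorem 3 can be made polynomial. Finally, our analysis does not cover endogenous driver participation, where exits would dampen the wage response used in Theorem 1.

## References

Afèche P, Liu Z, Maglaras C (2023) Ride-hailing networks with strategic drivers: The impact of platform control capabilities on performance. *Manufacturing & Service Operations Management* 25(5):1890–1908.

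Anandalingam G, White DJ (1990) A solution method for the linear static Stackelberg problem using penalty functions. *IEEE Transactions on Automatic Control* 35(10):1170–1173.

Arora S (1998) Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM* 45(5):753–782.

Braverman A, Dai JG, Liu X, Ying L (2019) Empty-car routing in ridesharing systems. *Operations Research* 67(5):1437–1452.

Caragiannis I, Kollias K, Roghani M, Schild A, Sinop AK (2026) Deterministic Stackelberg strategies in robotaxi assignment games. arXiv:2610.04030.

Courcoubetis C, Dimakis A (2020) Closed non-atomic resource allocation games. arXiv:2007.08318.

Dütting P, Roughgarden T, Talgam-Cohen I (2021) The complexity of contracts. *SIAM Journal on Computing* 50(1):211–254.

Gabow HN, Maheshwari SN, Osterweil LJ (1976) On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering* 2(3):227–231.

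Gao S, Wu X, Dimakis A, Courcoubetis C (2024) The impact of autonomous vehicles on ride-hailing platforms with strategic human drivers. arXiv:2406.19014.

Kolmogorov AN, Tikhomirov VM (1959) ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk* 14(2):3–86.

Lee JR, Naor A (2005) Extending Lipschitz functions via random metric partitions. *Inventiones Mathematicae* 160:59–95.

Roughgarden T (2006) On the severity of Braess's paradox: Designing networks for selfish users is hard. *Journal of Computer and System Sciences* 72(5):922–953.

Talwar K (2004) Bypassing the embedding: Algorithms for low dimensional metrics. *Proceedings of STOC*, 281–290.

## Appendix A. Proofs of Propositions 1 and 2

**Proposition 1.** If $F\le0$ on the box, then $y=0$ maximizes $\rho-\theta(0)T=F$, and the claims hold. Otherwise an equilibrium has $F(y)>0$. Put $g=F(y)/N$, so that $\rho-\theta(y)T=F-gT$.

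Take $z$ in the box. Since $F$ is concave and $T$ is convex, the objective of $\mathcal{CV}$ at $y+s(z-y)$ is, for small $s\ge0$, at least

$$N\log\big(F(y)+s(F(z)-F(y))\big)-T(y)-s\big(T(z)-T(y)\big),$$

with equality at $s=0$. Its derivative at zero is therefore nonpositive, which gives $(F-gT)(z)\le(F-gT)(y)$.

Taking $z=0$ gives $gT(y)\le F(y)$, that is, $T(y)\le N$. It also gives $\theta(y)T(y)\le\rho(y)\le T(y)$. The converse follows from the inequality $N\log F(z)\le N\log F(y)+(F(z)-F(y))/g$. ∎

**Proposition 2.** The bound on $F(y)$ is immediate, and the case $\rho(y)=0$ is trivial. Otherwise let $\theta_0=\theta(y)>0$. The vector $y$ maximizes $\rho-\theta_0T$ over $[0,y]$. In (1) we may restrict to the compact convex set of potentials with values in $[0,\Delta]$. The minimax theorem gives

$$\rho(y)-\theta_0T(y)=\min_\phi\max_{0\le z\le y}\big(\ell-\theta_0a(\phi)\big)\cdot z=\rho(y)-\theta_0\max_\phi\sum_iy_i\min\{a_i(\phi),\ell_i/\theta_0\}.$$

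So the last maximum equals $T(y)$. If $\theta_0<1/2$, replacing it by $1/2$ changes none of the minima, because $a_i(\phi)\le2\ell_i$. ∎

## Appendix B. Proof of Theorem 1

Write $D=\rho(y)-\rho(y')$, $G=G(y;a,\theta)$ and $\theta'=\theta(y')$. We may assume $D>0$. Then $F(y)\ge\sigma\rho(y)>0$, so $F(y')>0$ and $0<\theta'\le1$.

Proposition 1 gives $D\le\theta'\,(T(y)-T(y'))$. Validity of $a^\theta$ gives

$$T(y')\ge a^\theta\cdot y-a^\theta\cdot(y-y')\ge T(y)-G-D/\theta .$$

Combining the two inequalities,

$$G\ge D\Big(\frac1{\theta'}-\frac1\theta\Big). \tag{4}$$

Next we show that the threshold falls. By (2), and since $F(y)\le\rho(y)$,

$$F(y')\le F(y)-\sigma D\le F(y)\Big(1-\frac{\sigma D}{\rho(y)}\Big).$$

Divide by $N$ and use $F(y)\le(\theta-\kappa)N$. This yields

$$\theta-\theta'\ge(\theta-\kappa)\frac{\sigma D}{\rho(y)}\ge\frac{\sigma^2\theta D}{\rho(y)},$$

where $\theta-\kappa\ge\sigma\theta$ holds because $2\theta\ge1$. Substituting into (4) and using $\theta'\le1$ gives $G\ge\sigma^2D^2/\rho(y)$. ∎

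## Appendix C. Proofs of Proposition 3 and Corollary 1

**Proposition 3, part 1.** Validity gives $F(y^C)\le(\ell-\kappa a^\theta)\cdot y^C\le(\theta-\kappa)N$. Apply Theorem 1 together with

$$\frac{\sqrt{G\rho}}{\sigma}\le\frac\varepsilon2\,\rho+\frac{G}{2\varepsilon\sigma^2}.$$

**Proposition 3, part 2.** We first bound $\mathrm{OPT}$ from below. The AVs alone can serve $bU_A/(2\rho(b))$. Since $c\le\kappa$, we have $P\ge\sigma\rho$, so this earns at least $\sigma U_A/2$.

Alternatively, reveal all of $b$, and let $y$ be an equilibrium. If $\theta(y)\ge1/2$, then $\rho(y)\ge F(y)\ge\sigma N/2$. If $\theta(y)<1/2$, then Proposition 1 and (2) give

$$\rho(b)-\rho(y)\le2\theta(y)\big(\rho(b)-\rho(y)\big),$$

so $\rho(y)=\rho(b)$. In both cases the profit is at least $R\sigma U_C/2$. Therefore

$$U_A+RU_C\le4\,\mathrm{OPT}/\sigma. \tag{5}$$

Let $(y^A,y^C)$ be as in Definition 2. Then $P(y^A)\ge P(y^{A\star})-2\delta U_A$ and $G(y^C;a,\hat\theta)\le6\delta U_C$. By (5) and the choice of $\delta$, the objective at this pair is at least

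$$\big(1-\tfrac\varepsilon2\big)\mathrm{OPT}-\frac{4\delta}{\varepsilon\sigma^2}(U_A+RU_C)\ge\big(1-\tfrac{3\varepsilon}4\big)\mathrm{OPT}.$$

The pair is nearly feasible. We have $T(y^A)\le(1+\delta)M$ and, since $\hat\theta-\kappa\ge\sigma/2$,

$$(\ell-\kappa a^{\hat\theta})\cdot y^C\le F(y^{C\star})+\tfrac72\delta N\le\Big(1+\frac{7\delta}\sigma\Big)(\hat\theta-\kappa)N .$$

Dividing the pair by $1+7\delta/\sigma\le1+\varepsilon/4$ makes it feasible. The objective is positively homogeneous, so its value remains at least $(1-\varepsilon)\mathrm{OPT}$. ∎

**Corollary 1.** Put $y^V_i=y_i^{V\star}\tilde b_i/b_i$, with $y_i^V=0$ where $b_i=0$. The two fleets together lose at most $\xi$ in fares, and neither needs more moving mass. By (2), $F(y^C)\le F(y^{C\star})\le(\theta^\star-\kappa)N$. The gap of $y^C$ for $(a(\phi^\star),\theta^\star)$ is at most $2\xi$, and $\rho(y^C)\le N$. Now apply Theorem 1. ∎

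## Appendix D. Proof of Theorem 2

**Lemma 1.** *Every potential $\phi:X\to[0,\Delta]$ is within $r$ of some member of $\Psi(S,r)$ at all points of $S$. The family has at most $(3\Delta/r+2)^{|Z|}$ members.*

*Proof.* Let $v_z$ be $\phi(z)$ rounded up to a multiple of $r/3$. Then $\psi\ge\phi$. For $i\in S$ and a net point $z$ within $r/3$ of $i$, we have $\psi(i)\le\phi(z)+2r/3\le\phi(i)+r$. The count is immediate. ∎

Apply the lemma to $\phi^\star$ with $S=X$ and $r=\delta\Delta/(2\Gamma)$. Wherever $b_i>0$, the resulting $\psi$ satisfies

$$|a_i(\psi)-a_i(\phi^\star)|\le2r\le\delta\ell_i .$$

By (3), $a(\psi)$ is accurate, with $y^V=y^{V\star}$. Proposition 3 gives the guarantee. The net has $(\Gamma/\delta)^{O(d)}$ points and $|\Theta|\le1/\delta$, which gives the number of programs. ∎

## Appendix E. Proof of Theorem 3

### E.1 The Random Hierarchy

Let $h=\lceil\log_2\Delta\rceil+1$. Level $h$ has the single cell $X$. For $k=h-1,\dots,0$, put $s=2^k/5$, order an $s$-net of $X$, and draw one radius uniformly from $[s,2s]$. Assign each region to the first net point within that radius. The cells of level $k$ are the nonempty intersections of these classes with the cells of level $k+1$.

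Cells of level $k$ have diameter less than $2^k$, so those of level 0 are singletons. The cells form a tree with at most $2hL$ nodes, where equal sets at different levels count as different nodes. Write $S_k(i)$ for the level-$k$ cell containing $i$, and $B(i,r)$ for the closed ball.

There is an integer $\beta=2^{O(d)}$ such that each cell has at most $\beta$ children and

$$\Pr\big[B(i,r)\not\subseteq S_k(i)\big]\le\beta r/2^k. \tag{6}$$

The bound on children follows from the packing bound of Section 5. For (6), consider one level and suppose $r\le s$. The ball is split only if the radius is within $r$ of $t_{iz}$ for some net point $z$. Only the $2^{O(d)}$ net points within $3s$ of $i$ can qualify, and each does so with probability at most $2r/s$. The resulting bound $2^{O(d)}r/s$ is trivial when $r>s$. Summing over the levels $k,\dots,h-1$ proves (6).

Let $k(i,j)$ be the lowest level at which $i$ and $j$ share a cell. Put $\lambda_{ij}=2^{k(i,j)}$ for $i\ne j$, and $\lambda_{ii}=0$. Applying (6) at level $k-1$ to the event $k(i,j)=k$ gives

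$$\mathbb E\lambda_{ij}\le2\beta h\,t_{ij}. \tag{7}$$

From now on, $\eta=\delta/(400\beta h)$.

### E.2 Assembling a Potential

A *labelling* chooses a function $\psi_S\in\Psi(S,\eta^22^k)$ for each cell $S$, where $k$ is the level of $S$. Let

$$m_k(i)=\min\big\{2^k,\ \text{distance from } i \text{ to } X\setminus S_k(i)\big\},$$

where the distance to the empty set is infinite. Set $\phi_h=\psi_X$. For $k<h$, set

$$\phi_k(i)=\operatorname{median}\big\{\phi_{k+1}(i)-\eta m_k(i),\ \ \psi_{S_k(i)}(i),\ \ \phi_{k+1}(i)+\eta m_k(i)\big\}.$$

With $\Lambda=1+2\eta h$, the *vector of the labelling* is

$$a_i=\max\Big\{0,\ \ell_i+\sum_jq_{ij}g_{ij}\Big\},\qquad g_{ij}=\frac{\phi_{k(i,j)}(i)-\phi_{k(i,j)}(j)-2\eta\lambda_{ij}}\Lambda .$$

**Lemma 2.** *For every labelling, $a$ is valid, and $a_i$ depends only on the labels of the cells containing $i$. Moreover, a labelling can be chosen for each hierarchy so that*

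$$a^{\hat\theta}\cdot y^{C\star}\ge T(y^{C\star})-4\delta U_C-E_0,$$

*where $E_0\ge0$ and $\mathbb EE_0\le22\beta h\eta\,U_C$.*

*Proof.* We claim that $\phi_k$ is $(1+2\eta(h-k))$-Lipschitz. Let $K\ge1$ be a Lipschitz constant of $\phi_{k+1}$. On a single level-$k$ cell, $\phi_k$ is the median of three $(K+\eta)$-Lipschitz functions, and so is $(K+\eta)$-Lipschitz. If $i$ and $j$ lie in different cells, then $m_k(i),m_k(j)\le t_{ij}$, so $|\phi_k(i)-\phi_k(j)|\le(K+2\eta)t_{ij}$. The claim follows by downward induction.

In particular, $\phi_0/\Lambda$ is a potential. Summing the corrections below level $k$ gives $|\phi_0-\phi_k|\le\eta2^k$ everywhere. Hence $g_{ij}\le(\phi_0(i)-\phi_0(j))/\Lambda$. It follows that $0\le a\le a(\phi_0/\Lambda)$, so $a$ is valid.

The value $\phi_{k(i,j)}(j)$ uses only the labels of cells that contain $j$ and have level at least $k(i,j)$. All these cells contain $i$. This proves the claim about dependence.

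Now use Lemma 1 to choose each $\psi_S$ within $\eta^22^k$ of $\phi^\star$ on $S$. Call $i$ *deep* if $m_k(i)\ge3\eta2^k$ for all $k<h$. By (6), $i$ fails to be deep with probability at most $3\beta h\eta$. At a deep region, the labels of levels $k$ and $k+1$ differ by at most $3\eta^22^k\le\eta m_k(i)$. By downward induction, $\phi_k(i)=\psi_{S_k(i)}(i)$ for all $k$.

If $i$ and $j$ are both deep, we obtain

$$g_{ij}\ge\frac{\phi^\star(i)-\phi^\star(j)}\Lambda-4\eta\lambda_{ij}.$$

In every case, the Lipschitz bound gives $g_{ij}\ge-t_{ij}-2\eta\lambda_{ij}$. Therefore $g_{ij}\ge\phi^\star(i)-\phi^\star(j)-\mathrm{err}_{ij}$, where

$$\mathrm{err}_{ij}=2\eta h\,t_{ij}+4\eta\lambda_{ij}+2t_{ij}\mathbf 1\{i\text{ or }j\text{ is not deep}\}.$$

By (7), $\mathbb E\,\mathrm{err}_{ij}\le(2+8\beta+12\beta)h\eta\,t_{ij}\le22\beta h\eta\,t_{ij}$. Take $E_0=\sum_{i,j}y_i^{C\star}q_{ij}\,\mathrm{err}_{ij}$ and use (3). ∎

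### E.3 Routing through Portals

Give each level-$k$ cell an $\eta2^k$-net, whose points are its *portals*. Let $Z_S$ consist of the portals of $S$ and of all its ancestors. Then $|Z_S|\le(h+1)\eta^{-O(d)}$.

A *message system* $\mu$ assigns to each cell $S$ a zero-sum vector $\mu_S$ supported on $Z_S$, with the zero vector at the root. Its cost for pickup rates $y$ is

$$\mathrm{cost}(y,\mu)=\sum_{\text{leaves }\{i\}}\big\|y_i(e_i-q_i)-\mu_{\{i\}}\big\|+\sum_{S\text{ not a leaf}}\Big\|\sum_{S'\text{ child of }S}\mu_{S'}-\mu_S\Big\|.$$

The vectors inside the norms sum to $\partial y$. Every message system therefore satisfies

$$T(y)\le\rho(y)+\mathrm{cost}(y,\mu). \tag{8}$$

**Lemma 3.** *Fix $y\ge0$. For each hierarchy there is a message system with entries of absolute value at most $6h\rho(y)$ and cost at most $\|\partial y\|+E$, where $E\ge0$ and $\mathbb EE\le32\beta h\eta\,\rho(y)$.*

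*Proof.* Form a circulation from the loaded arcs $(i,j)$, with flows $y_iq_{ij}$, and the empty arcs of a cheapest transport plan. Discard loops, and write $f$ for the flow on an arc $(u,v)$. Then $\sum f\le\sum f\,t_{uv}=T(y)$.

Let $u^n$ be the portal of $S_n(u)$ nearest to $u$. Replace each arc $(u,v)$, with $k=k(u,v)$, by the walk

$$u=u^0,\ u^1,\ \dots,\ u^k,\ v^k,\ \dots,\ v^1,\ v^0=v .$$

Charge the step $(u^{n-1},u^n)$ to $S_{n-1}(u)$, and the step $(v^n,v^{n-1})$ to $S_{n-1}(v)$. Charge the middle step $(u^k,v^k)$ to the leaf $\{u\}$. Both ends of any step charged to $S$ lie in $Z_S$.

Let $\nu_S$ be the sum of $f(e_w-e_{w'})$ over the steps $(w,w')$ charged to $S$. The walks form a circulation, so $\sum_S\nu_S=0$. Define $\mu_S$ as the sum of $\nu_{S'}$ over the subtree rooted at $S$. It vanishes at the root.

By its definition, $\mu_S$ is supported on $S\cup Z_S$. It also equals minus the sum of $\nu_{S'}$ over the cells outside the subtree. Such a cell, and each of its ancestors, is either disjoint from $S$ or an ancestor of $S$. The support of this second sum therefore meets $S$ only within $Z_S$. So $\mu_S$ is supported on $Z_S$. Its entries have absolute value at most $(2h+1)\sum f\le6h\rho(y)$.

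The cost term of a non-leaf $S$ is $\|\nu_S\|$, which is at most the flow-weighted length of the steps charged to $S$. At a leaf $\{u\}$, pair each loaded arc $(u,v)$ with its own middle step, leaving a vector of norm at most $2\eta\lambda_{uv}f$. Bound the remaining steps at the leaf by their flow-weighted lengths.

The middle step of an empty arc has length at most $t_{uv}+2\eta\lambda_{uv}$. The non-middle steps of any arc have total length at most

$$2\sum_{n=1}^k\eta\,(2^{n-1}+2^n)\le6\eta\lambda_{uv}.$$

The cost is thus at most $\|\partial y\|+E$ with $E=8\eta\sum f\lambda_{uv}$. Finish with (7) and $T\le2\rho$. ∎

### E.4 The Dynamic Program

Let $\omega_V=\delta U_V/(14hL^2\Delta)$. If $M=0$, omit the AV quantities throughout. A *configuration* consists of:

- a labelling, with its vector $a$;
- rates $y^A,y^C\ge0$ with $y^A+y^C\le b$, such that each $\ell_iy_i^V$ is a multiple of $\omega_V$;
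- message systems $\mu^A,\mu^C$, where the entries of $\mu^V$ are multiples of $\omega_V$ in $[-7hU_V,7hU_V]$.

For a given $\theta$, its *signature* consists of five numbers:

- the two fare totals $\rho(y^V)$;
- the two totals $\mathrm{cost}(y^V,\mu^V)$, with each term rounded up to a multiple of $\omega_V$;
- the total $\sum_ia_i^\theta y_i^C$, with each term rounded down to a multiple of $\omega_C$.

We keep only signatures in which every total for fleet $V$ is at most $2U_V$. All terms are nonnegative, so partial totals obey the same bound. The dynamic program finds one configuration for each attainable signature and lists its vector $a$.

**Recursion.** The table is indexed by a cell $S$, the labels of $S$ and its ancestors, and the messages $\mu_S^A,\mu_S^C$. It stores each partial signature attainable in the subtree of $S$, together with one witness.

At a leaf $\{i\}$, the index determines $a_i$ by Lemma 2, and we enumerate $y_i^A$ and $y_i^C$. At any other cell, we enumerate a label, two messages and a stored partial signature for each child. We add these partial signatures and the two rounded cost terms of $S$. The subtrees interact only through the enumerated quantities and the index, so the recursion is exact.

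**Running time.** We have $L\le(2\Delta)^{O(d)}$. Each message entry and each total takes a number of values polynomial in $hL\Delta/\delta$. A message has at most $(h+1)\eta^{-O(d)}$ entries. By Lemma 1, a cell has at most $(3\Delta/\eta^2+2)^{\eta^{-O(d)}}$ labels. Each cell has at most $\beta$ children, and each norm is computed by a transport problem. The table, the enumeration and the output list therefore have size at most $\exp((h/\delta)^{C})$ for some $C$ depending only on $d$. This gives the stated bound.

**Correctness.** Every listed vector is valid. By Proposition 3, the returned policy is feasible and earns at least the value of its linear program. It remains to find an accurate vector in the list for $\hat\theta$.

Take the labelling of Lemma 2, and apply Lemma 3 to $y^{A\star}$ and $y^{C\star}$. Each of the three error terms has mean at most $0.08\,\delta U_V$ for its fleet $V$. By Markov's inequality, with probability at least $1-3(0.16)>1/2$, each is at most $\delta U_V/2$. Assume that this holds.

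Round each $\ell_iy_i^{V\star}$ down to a multiple of $\omega_V$. This changes each leaf's cost term by at most $\omega_V$, since $\|e_i-q_i\|\le\ell_i$. In each message, round all entries on $Z_S$ but one down to multiples of $\omega_V$, and adjust the last entry to keep the sum zero. A message then changes by at most $L\Delta\omega_V$ in norm, and its entries stay in the allowed range.

There are at most $2hL$ messages, and each appears in at most two cost terms. Including the upward rounding of those terms, the cost total rises by at most

$$(L+4hL^2\Delta+2hL)\,\omega_V\le\delta U_V/2 .$$

The fare total falls by at most $L\omega_V$. Since $a_i\le2\ell_i$, the fifth total falls by at most $3L\omega_C\le\delta U_C/2$. We have thus constructed a configuration whose signature has:

- fare totals in $[\rho(y^{V\star})-\delta U_V,\ \rho(y^{V\star})]$;
- cost totals at most $\|\partial y^{V\star}\|+\delta U_V$;
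- fifth total at least $T(y^{C\star})-5\delta U_C$.

All its totals are at most $2U_V$, so the dynamic program returns some configuration with this signature. By (8), the rates of that configuration satisfy Definition 2 for its vector $a$. Proposition 3 completes the proof. ∎

## Appendix F. Proof of Theorem 4

We reduce from 3SAT. Put $\theta=\kappa$ if $\kappa>1/2$, and $\theta=2/3$ otherwise. Let $K$ be an even integer, chosen in F.3.

### F.1 Construction

Build a digraph by joining the following stages in series.

1. For each variable there are two parallel branches, one for each truth value. For each occurrence $o$ of a literal of that variable, the branch that makes the literal false has an interior node $u_o$.
2. Next comes a path of $K/2$ arcs, called the *corridor*.
3. For each clause there is one parallel branch per literal occurrence $o$, with a single interior node $v_o$.

Add a return arc from the last node to the first, and then subdivide every arc once. The corridor now has $K$ arcs. Let $m_0$ be the number of other arcs, and let $m=K+m_0$.

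A *tour* is a directed cycle of this digraph. It chooses one branch for each variable and each clause. A tour is *clean* if it contains no pair $\{u_o,v_o\}$. A clean tour exists exactly when the formula is satisfiable. Give weight $4$ to one of the two return arcs, weight $-3$ to one corridor arc, and weight $0$ to all other arcs.

Assign each node a horizontal row of the plane. Original nodes get heights in $[0,10m]$, and subdivision nodes get heights in $[Y,Y+10m]$. Place the rows of $u_o$ and $v_o$ exactly 2 apart, and every other pair of rows at least 8 apart.

Number the arcs $j=1,\dots,m$. Suppose that arc $j$ has weight $s_j$, tail at height $H_j$ and head at height $H_j'$. It becomes a trip with unit demand from $(j,H_j)$ to $(j-w_j,H_j')$, where

$$w_j=\frac{(1-\theta)\,|H_j-H'_j|-\theta s_j}{2\theta-1}.$$

The regions are the endpoints of the trips, so $m\le L\le2m$. Every trip length, and also the diameter $\Delta$, equals $\theta Y/(2\theta-1)+O(m)$. Take $Y$ to be a sufficiently large constant multiple of $m$. Then all destinations lie strictly west of all origins, and every trip has length at least $\Delta/2$.

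Set $M=0$ and $N=K\Delta/2$. Multiplying all coordinates and $N$ by a constant makes the coordinates integers and scales all profits equally, which gives a simple grid city. We calculate before this scaling.

A *route* is a cyclic sequence of distinct trips joined by empty legs. Destinations are deterministic, so every fleet circulation decomposes into routes. Define the *score* of a route as its fare divided by $\theta$, minus its duration.

Eastward displacements sum to zero around a route, so we may add each leg's eastward displacement to its contribution. Trip $j$ then contributes

$$\big(w_j+|H_j-H_j'|\big)\Big(\frac1\theta-1\Big)-w_j=s_j .$$

An empty leg runs eastward, and contributes minus its vertical length. Hence

$$\text{score}=\text{total weight of the trips}-\text{vertical distance driven empty}. \tag{9}$$

### F.2 The Two Cases

**Satisfiable formula.** Reveal only the trips of a clean tour. This tour has score 1. Its duration $\tau$ satisfies $N\le\tau\le2m\Delta$, and its ratio of fare to duration is $\theta_1=\theta(1+1/\tau)$.

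Each row visited by the tour contains exactly one revealed origin, and these rows are at least 8 apart. Any other route through revealed trips must therefore change rows while empty, and has score at most $4-8<0$. Thus $\rho-\theta_1T\le0$ on the revealed box.

Running the tour at rate $N/\tau\le1$ attains equality, has $T=N$, and has threshold $\theta_1>\kappa$. By Proposition 1 it is an equilibrium, so

$$\mathrm{OPT}\ge R\theta N\Big(1+\frac1{2m\Delta}\Big). \tag{10}$$

**Unsatisfiable formula.** Let $y$ be an equilibrium for any revealed demand, and let $\theta'=\theta(y)$. If $\theta'<\theta$, then

$$\rho(y)=(\theta'-\kappa)N+\kappa T(y)<\theta N. \tag{11}$$

Suppose instead that $\theta'\ge\theta$. Decompose a cheapest circulation serving $y$ into routes. Per unit of flow, a route contributes

$$\theta\cdot\text{score}-(\theta'-\theta)\cdot\text{duration}$$

to $\rho-\theta'T$. By Proposition 1, deleting a route, or some of its trips, cannot increase this contribution. In particular, all scores are nonnegative. By (9), each empty leg then stays in its row or crosses between paired rows.

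Assume that some route uses a corridor trip. Each interior row of the corridor is unpaired and has one origin and one destination. The route therefore uses the whole corridor, and its total weight is at most 1. A crossing costs 2, so the route has none. It is thus a tour, with score 1.

The tour is not clean, so it contains some pair $u_o,v_o$. Delete its trips from $u_o$ to $v_o$, which include the corridor, and cross between the two rows instead. The score becomes $4-2=2$. By the triangle inequality, the duration does not increase. The contribution strictly rises, which is a contradiction. No corridor trip is served, and so

$$\rho(y)\le m_0\Delta. \tag{12}$$

### F.3 Completing the Proof

**Part 1.** Here $\theta=\kappa$, so $\theta'\ge\theta$ always holds. By (10) and (12), the optimal values in the two cases differ by a factor of at least $K/(4m_0)$. Pad the formula so that $m_0>16$, and take $K=2m_0^{\lceil2/\varepsilon\rceil}$. Since $L\le4K$, this factor exceeds $L^{1-\varepsilon}$.

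**Part 2.** Take $K=4m_0$, so that $m_0\Delta\le\theta N$. By (11) and (12), an unsatisfiable formula gives $\mathrm{OPT}\le R\theta N$. Since $\Delta=O(m)$, inequality (10) gives an inverse-polynomial relative gap.

These gaps also apply to algorithms that output only a policy, because its profit can be evaluated to the required accuracy in polynomial time. A linear program decides whether $F>0$ is attainable. If it is, a near-optimal solution of the convex program $\mathcal{CV}$ approximates the equilibrium value of $F$, by strict concavity of the logarithm. It then approximates $T$ and $\rho=F+\kappa T$ as well.

**Part 3.** Use any satisfiable formula and $K\ge2/\zeta$. By (10), $\mathrm{OPT}\ge RN/2$. Remove the trip of weight 4, whose fare is at most $\Delta=2N/K\le\zeta N$. The remaining digraph is acyclic and has no positive weight. Every route must now change rows while empty, so every score is negative. Since $\theta=\kappa$, every route loses money for its driver, and no demand is served. ∎
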